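# Learning Tree Patterns from Positive Undirected Examples: A Schema Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, for every schema, the complexity of finding a tree pattern that satisfies an unbounded number of positive undirected example graphs. Patterns contain neither wildcards nor descendant edges, and embeddings need not be injective. A schema specifies which labels may be adjacent, and may declare each direction of an adjacency to be mandatory, functional or both.

An explicit criterion divides schemas into *tame* and *wild*. Suppose that each example marks one output tuple. Over tame schemas, satisfiability is in polynomial time, and a satisfying pattern can be found in compressed form. Over every wild schema, satisfiability is PSPACE-complete. Without cardinality constraints, the tame schemas are exactly the claw and the schemas of maximum degree two.

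For every fixed schema and fixed arity of at least two, we also classify two further problems as polynomial, NP-complete or PSPACE-complete. In the first, an output may have several candidate nodes. In the second, as many examples as possible must be satisfied.

**Keywords and phrases** tree patterns, learning from examples, schemas, dichotomy, graph products

## 1 Introduction

Labeled graphs are commonly queried with tree patterns. It is often easier for a user to point at a few answers than to write the pattern that returns them. Cohen and Weiss [7] asked when a pattern can be recovered from such examples, and charted the complexity of this question in many settings.

For positive examples, their polynomial cases are of two kinds. Some bound a parameter: the number of examples, the size of the pattern, or the occurrences of a label. The others let the pattern skip over labels with wildcards or descendant edges. In the remaining case, a pattern must spell out relationships that are common to many examples. It is then a tree in the product of the examples, and this product has exponential size. For undirected graphs, they proved the problem NP-hard and left its exact complexity open.

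Real graphs usually conform to a schema. In this paper we ask over which schemas the product can be avoided.

▶ **Example 1.** In a bibliographic graph, papers are adjacent to authors, venues and topics. A user marks many pairs of authors, and asks for one chain of relationships that links every pair. Our results show that this can be decided in polynomial time. If papers may also be adjacent to grants, the problem is PSPACE-complete. If, in addition, every paper must have a venue, it is polynomial again.

The setting throughout is that of undirected examples, patterns without wildcards or descendant edges, and embeddings that need not be injective. Examples are positive, except in Section 5. A dataset is *pointed* if each example marks one tuple of nodes. The main contributions are as follows.

- **A dichotomy.** For every schema with mandatory and functional constraints, satisfiability of pointed datasets is either polynomial or PSPACE-complete (Theorem 5). In the polynomial cases we also find a pattern, in compressed form. In all other cases, the exponent of the product algorithm is optimal up to a constant factor, assuming the Exponential Time Hypothesis (ETH).
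- **Two trichotomies.** For fixed arity, we classify satisfiability of datasets that are not pointed. We do the same for satisfying as many examples as possible, a problem proposed in [7].
- **Polynomial cases with arbitrary labels.** Pointed datasets are tractable as soon as one example has maximum degree two. They are also tractable if only boundedly many examples have a node that lacks a kind of neighbor allowed by the schema (Corollary 8).

## 2 Related Work

**Learning Queries from Examples.** The closest work is [7], whose Proposition 6 reduces our problem to connectivity in a product. Its Theorem 7 gives a polynomial algorithm for boundedly many examples, and its Theorem 10 gives the NP-hardness mentioned above. The same product governs the fitting of conjunctive queries to positive and negative examples, which is coNEXPTIME-complete [1, 5].

**Intersections of Automata.** Nonemptiness of an intersection of automata is PSPACE-complete for complete deterministic automata [16] and for inverse automata [3]. For permutation automata it is NP-complete, and it is tractable when each automaton has one accepting state [4].

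Fleischer, Stober, Thumm and Weiß [9] prove a dichotomy between NC and PSPACE-completeness for membership in inverse semigroups of partial bijections. Their parameter is a variety of semigroups. Ours is a schema, and our examples may contain many-to-many relations. Like them, we derive hardness from nondeterministic constraint logic [14].

**Connectivity of Products.** Weichsel [22] characterized the connected products of unlabeled undirected graphs; see [17] for reachability in products with many factors. Weak connectedness of products of digraphs was raised by Harary and Trauth [13] and characterized by Chen and Chen [6]. In our terms, these works concern a schema with a single loop.

Our algorithms borrow several ideas. Lemma 12 is a compressed form of the mountain climbing theorem [12], and its recursion is the one behind Bing's crooked chains [2]. Lemma 15 adapts Stallings folding [20]. Lemma 16 combines the counting argument for cycles of dependencies [8] with algorithms for permutation groups [10, 19].

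## 3 Definitions

**Schemas and Graphs.** A *schema* $S$ is a finite connected multigraph whose vertices are called *labels*. An edge consists of two opposite *darts* $d\colon a\to b$ and $\bar d\colon b\to a$. Loops and parallel edges are allowed. We also allow *symmetric loops*, for which $d=\bar d$. The *degree* of a label is the number of darts leaving it. Every dart is either *mandatory* or *optional*, and may be declared *functional*. A schema is *unconstrained* if no dart is mandatory or functional.

A *graph* $g$ over $S$ has a finite set of nodes $g_a$ for each label $a$. It has a relation $g_d\subseteq g_a\times g_b$ for each dart $d\colon a\to b$, with $g_{\bar d}=g_d^{-1}$. The relation $g_d$ must be total if $d$ is mandatory, and a partial function if $d$ is functional. For a walk $w$ in $S$, we write $\bar w$ for its reverse and $g_w$ for the composition of the relations along it.

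**Patterns and Examples.** A *pattern* is a tree whose nodes carry labels and whose edges carry matching darts. It has a tuple of *output nodes* $o_1,\dots,o_n$, not necessarily distinct, that includes all leaves. An *embedding* into a graph is a map that preserves labels and edges.

A *dataset* of *arity* $n\ge2$ consists of labels $a_1,\dots,a_n$ and *examples* $(g^l,A^l_1,\dots,A^l_n)$ for $l=1,\dots,m$. Here $g^l$ is a graph over $S$ and $A^l_i\subseteq g^l_{a_i}$. The dataset is *pointed* if all sets $A^l_i$ are singletons. A pattern *satisfies* an example if some embedding maps each $o_i$ into $A^l_i$.

▶ Remark. A node-labeled undirected graph is a graph over the unconstrained schema that joins two labels whenever they are adjacent. A label adjacent to itself gets a symmetric loop. In [7], $A^l_i$ is the set of nodes with the $i$-th distinguished label, so output identifying datasets are pointed. Conversely, attaching a new leaf with a fresh $i$-th label to each node of $A^l_i$ translates our node-labeled datasets into theirs.

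**Configurations.** Let $g$ be the disjoint union of the examples. A *configuration* at label $a$ is a tuple $x\in(g_a)^m$. A walk $w$ *takes* $x$ to $y$ if $(x_l,y_l)\in g_w$ for all $l$. Two configurations are *connected* if some walk takes one to the other. The following restates [7, Proposition 6].

▶ **Proposition 2.** *Some pattern satisfies all examples if and only if there are pairwise connected configurations $x^i\in\prod_l A^l_i$, for $i=1,\dots,n$. If $w_i$ takes $x^1$ to $x^i$, then gluing $w_2,\dots,w_n$ at their initial nodes gives such a pattern.*

Indeed, $m$ embeddings of one pattern send each of its nodes to a configuration, and adjacent nodes go to connected configurations. The converse is immediate. The same argument shows that allowing connected patterns with cycles would make no further dataset satisfiable.

**Compressed Patterns.** A *compressed walk* is a straight-line program that builds a walk from darts and empty walks by concatenation and reversal. A *compressed pattern* lists compressed walks $w_2,\dots,w_n$ as above. It can be evaluated on an example in polynomial time by composing relations. As in [7], compression is needed because all satisfying patterns may be very large.

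**Problems of Interest.** The number of examples is always part of the input.

▶ **Problem 1** (Satisfiability and Learning). Decide whether some pattern satisfies all examples, and if so, find a compressed one.

▶ **Problem 2** (Maximum Satisfiability). Given also a number $t$, decide whether some pattern satisfies at least $t$ examples.

## 4 Positive Datasets

Assume first that $S$ has no symmetric loop. A *gate* is a path $d_1\cdots d_r$ in $S$, with $r\ge1$, such that $d_1$ is optional and $\bar d_r$ is not functional. Intuitively, a gate is an excursion that one example can refuse, and from which another can return to a different node.

Suppose that $S$ has a cycle, where loops and pairs of parallel edges count as cycles. Its *core* is what remains after repeatedly deleting leaves, and the deleted edges form *pendant trees*. The core is *saturated* if each of its edges has a mandatory dart, and each of its labels is reachable from every other along mandatory darts.

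▶ **Definition 3.** The schema $S$ is *wild* if one of the following holds.

- **(W1)** $S$ is a tree, and for some label $c$ there are four edge-disjoint gates directed away from $c$ that occupy at least three branches at $c$.
- **(W2)** $S$ has a cycle, and a pendant tree contains a gate directed away from the core.
- **(W3)** $S$ has a cycle, and its core is neither a cycle nor saturated.

Otherwise $S$ is *tame*. It is *linear* if it is a tree and no label $c$ has gates directed away from $c$ in three different branches. Linear schemas are tame.

A schema with a symmetric loop is given the class of its *double cover* $S^\times$. This has labels $(a,\epsilon)$ for $\epsilon\in\{0,1\}$. Each dart $d\colon a\to b$ gives darts $(a,\epsilon)\to(b,1-\epsilon)$ with the constraints of $d$, and their reverses come from $\bar d$. The schema $S^\times$ is connected and has no symmetric loop.

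▶ **Example 4.**

- In an unconstrained schema, every edge between distinct labels is a gate in both directions. Such a schema is tame exactly if it has maximum degree at most two or is the claw $K_{1,3}$.
- A schema in which all darts are mandatory is tame.
- A foreign key without nulls is a mandatory functional dart. Snowflake schemas, in which such darts lead away from one fact table, are linear.
- A relational schema has a label for each attribute type and each relation. Each attribute gives a mandatory functional dart from its relation to its type. With one type and no further constraints, the schema is tame exactly if all relations are unary, except possibly for one binary relation.

▶ **Theorem 5.** *For every fixed schema and every fixed arity $n\ge2$, the complexity of positive datasets is as stated in Table 1.*

**Table 1** Complexity for positive datasets. The last column holds for both pointed and arbitrary datasets.

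| | Schema | Satisfiability, pointed | Satisfiability, arbitrary | Maximum satisfiability |
|---|---|---|---|---|
| 1.1 | linear | PTIME (Thm. 6) | PTIME (Thm. 7) | PTIME (Thm. 7) |
| 1.2 | tame, not linear | PTIME (Thm. 6) | NP-complete (Thm. 10) | NP-complete (Thm. 10) |
| 1.3 | wild | PSPACE-complete (Thm. 9) | PSPACE-complete (Thm. 9) | PSPACE-complete (Thm. 9) |

Theorem 5 combines the results below. Each is followed by the idea of its proof, and the full proofs appear in the appendices.

**Polynomial Cases.** The main algorithm does not need the schema or the arity to be fixed.

▶ **Theorem 6.** *Given a tame schema and a pointed positive dataset over it, one can decide satisfiability and find a compressed satisfying pattern, if one exists, in polynomial time.*

Parts of the schema that contain no outward gate can be removed by merging nodes. What remains is a path, a cycle, a tree with three legs, or a saturated core.

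On a path, a single compressed walk connects the two ends of every example in which they are connected at all. On a cycle, the components that cross a long window form disjoint threads, and the problem becomes a system of congruences. Three legs reduce to a cycle by walking around the tree. On a saturated core, merging turns all relations into bijections, and a permutation group remains.

▶ **Theorem 7.** *Fix a linear schema and an arity. Given labels $a_1,\dots,a_n$ and a number $N$, one can compute in time polynomial in $N$ a list of constantly many compressed patterns with the following property. Every satisfiable positive dataset with these labels and at most $N$ nodes is satisfied by a pattern on the list. Hence, satisfiability, learning and maximum satisfiability are in polynomial time.*

The reason is that, for linear schemas, the output of the algorithm depends on the examples only through a bounded number of choices.

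An example can itself serve as a schema for the other examples. This gives polynomial cases over all schemas, including wild ones. Call a graph *complete* if all its relations $g_d$ are total.

▶ **Corollary 8.** *For pointed positive datasets, with the schema as part of the input, satisfiability and learning are in polynomial time if one of the following conditions holds:*

1. *some example has maximum degree at most two;*
2. *all but a bounded number of the examples are complete.*

Case (2) extends the bounded number of examples in [7, Theorem 7(1)]. It contrasts with directed navigation, where complete automata already give PSPACE-hardness [16].

**Intractable Cases.** Every schema that is not covered by Theorem 6 is as hard as possible.

▶ **Theorem 9.** *Fix a wild schema and an arity $n\ge2$. Satisfiability and maximum satisfiability of positive datasets are PSPACE-complete, even for pointed datasets. Assuming ETH, no algorithm decides satisfiability of $m$ pointed examples with at most $k$ nodes each in time $f(m)\,k^{o(m)}$, for any function $f$.*

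A cycle, or three gates used in rotation, implements a clock that all examples share. Each of (W1)–(W3) supplies one further move, which is possible only if every example permits it. The clock selects an instruction, and this move executes it.

It follows that, unless NP = PSPACE, no wild schema always admits compressed patterns of polynomial size. Taking the star $K_{1,4}$ as the schema also settles the undirected case left open in [7].

▶ **Theorem 10.** *Fix a tame schema that is not linear, and an arity $n\ge2$. Satisfiability of arbitrary positive datasets is NP-complete. Maximum satisfiability is NP-complete, even for pointed datasets.*

Here the clock alone suffices, by the Chinese Remainder Theorem.

## 5 Negative Examples and Minimal Patterns

A *negative* example is one that the pattern must not satisfy. The *minimal learning* problem asks for a satisfying pattern with the fewest nodes. For unconstrained schemas, the tractability of Section 4 does not extend to either problem.

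▶ **Theorem 11.** *Fix an unconstrained schema, and consider datasets of arity two. If some label has degree at least two, then satisfiability with one negative example and minimal learning from positive examples are NP-hard, even for pointed datasets. Otherwise, satisfiability and minimal learning are in polynomial time, with any number of negative examples.*

Two darts at one label are enough to encode common supersequences.

## 6 Conclusion

We classified the schemas over which a tree pattern can be learned efficiently from many positive undirected examples. For pointed datasets there is no intermediate case: either a compressed pattern is found in polynomial time, or satisfiability is PSPACE-complete.

Several problems remain. With negative examples, we treated only unconstrained schemas of arity two, and did not separate NP from PSPACE among the hard cases. The last two columns of Table 1 assume a fixed arity. Finally, it would be interesting to allow richer constraints, such as disjointness of relationships or equations between paths.

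## References

1. P. Barceló and M. Romero. The complexity of reverse engineering problems for conjunctive queries. In *ICDT*, 2017.
2. R. H. Bing. A homogeneous indecomposable plane continuum. *Duke Math. J.*, 15, 1948.
3. J.-C. Birget, S. Margolis, J. Meakin, and P. Weil. PSPACE-complete problems for subgroups of free groups and inverse finite automata. *Theor. Comput. Sci.*, 242, 2000.
4. M. Blondin, A. Krebs, and P. McKenzie. The complexity of intersecting finite automata having few final states. *Computational Complexity*, 25, 2016.
5. B. ten Cate and V. Dalmau. The product homomorphism problem and applications. In *ICDT*, 2015.
6. S. Chen and X. Chen. Weak connectedness of tensor product of digraphs. *Discrete Appl. Math.*, 185, 2015.
7. S. Cohen and Y. Y. Weiss. Learning tree patterns from example graphs. In *ICDT*, 2015.
8. S. Cosmadakis, P. Kanellakis, and M. Vardi. Polynomial-time implication problems for unary inclusion dependencies. *J. ACM*, 37, 1990.
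9. L. Fleischer, F. Stober, A. Thumm, and A. Weiß. Membership and conjugacy in inverse semigroups. arXiv:2502.10103, 2025.
10. M. Furst, J. Hopcroft, and E. Luks. Polynomial-time algorithms for permutation groups. In *FOCS*, 1980.
11. M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.
12. J. E. Goodman, J. Pach, and C. K. Yap. Mountain climbing, ladder moving, and the ring-width of a polygon. *Amer. Math. Monthly*, 96, 1989.
13. F. Harary and C. A. Trauth. Connectedness of products of two directed graphs. *SIAM J. Appl. Math.*, 14, 1966.
14. R. A. Hearn and E. D. Demaine. PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. *Theor. Comput. Sci.*, 343, 2005.
15. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.
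16. D. Kozen. Lower bounds for natural proof systems. In *FOCS*, 1977.
17. P. Muñoz, N. Vortmeier, and T. Zeume. Dynamic graph queries. In *ICDT*, 2016.
18. K.-J. Räihä and E. Ukkonen. The shortest common supersequence problem over binary alphabet is NP-complete. *Theor. Comput. Sci.*, 16, 1981.
19. C. C. Sims. Computational methods in the study of permutation groups. In *Computational Problems in Abstract Algebra*, 1970.
20. J. R. Stallings. Topology of finite graphs. *Invent. Math.*, 71, 1983.
21. L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, 1973.
22. P. M. Weichsel. The Kronecker product of graphs. *Proc. Amer. Math. Soc.*, 13, 1962.

## A Proofs for the Polynomial Cases

By Proposition 2, it suffices to solve the following *connection problem*. We are given a graph $g$ with at most $N$ nodes of each label, and configurations $x,y$. We must decide whether they are connected and, if so, output a compressed walk that takes $x$ to $y$.

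### A.1 Paths

Let the schema be a path. Number its labels consecutively, and call them *levels*. For an interval $W=[i,j]$, let $g[W]$ be the subgraph on the levels in $W$.

▶ **Lemma 12.** *For $i\le j$, one can compute in polynomial time a compressed walk $u_{ij}$ from $i$ to $j$ inside $[i,j]$, depending only on $i$, $j$ and $N$, with the following property. For $p\in g_i$ and $q\in g_j$, we have $(p,q)\in g_{u_{ij}}$ if and only if $p$ and $q$ are connected in $g[i,j]$.*

**Proof.** Let $u_{ii}$ be empty. For $j>i$, put $u_{ij}=v(\bar vv)^N$. Here $v$ is the dart from $i$ to $j$ if $j=i+1$, and otherwise

$$v=u_{i,j-1}\ \bar u_{i+1,j-1}\ u_{i+1,j}.$$

Each subinterval contributes $O(\log N)$ lines to the program. The "only if" direction is clear.

A *crossing* is a path in $g[i,j]$ from level $i$ to level $j$ whose visits to level $i$ all precede its visits to level $j$. We claim that the endpoints $p,q$ of a crossing are related by $g_v$. For $j=i+1$, a crossing is a single edge.

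Otherwise, let $p'$ be the node after the last visit to level $i$, and let $q'$ be the node before the first visit to level $j$. The crossing connects $p$ to $q'$ in $g[i,j-1]$, connects $q'$ to $p'$ in $g[i+1,j-1]$, and connects $p'$ to $q$ in $g[i+1,j]$. The claim follows by induction.

A simple path in $g[i,j]$ from level $i$ to level $j$ splits into $2t+1$ pieces that are alternately crossings and reversed crossings. The cut points at level $i$ are distinct, so $t\le N$. Going back and forth along the last crossing raises the number of pieces to $2N+1$. ◀

▶ **Lemma 13.** *The connection problem is in polynomial time when the schema is a path.*

**Proof.** Say that $x$ *spans* $W=[i,j]$ if there are walks $w_x^-$ and $w_x^+$ inside $W$ that take $x$ to configurations at levels $i$ and $j$, respectively. In this case, Lemma 12 gives:

$(*)$ The walk $w_x^-u_{ij}$ takes $x$ to every configuration $z$ at level $j$ such that each $z_l$ is connected to $x_l$ in $g[W]$.

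Start with the interval that contains only the level of $x$, and *grow* it as follows. Suppose that each $x_l$ is connected in $g[W]$ to a node at level $j$ that has a neighbor at level $j+1$. By $(*)$, the walk $w_x^-u_{ij}$ followed by one more dart takes $x$ to level $j+1$. Thus $x$ spans $[i,j+1]$, with this walk as the new $w_x^+$. Growing downward is symmetric.

When neither step applies, no walk takes $x$ out of $W$, since its first exit would supply the required nodes. The final interval $W(x)$ is therefore the set of levels of the configurations connected to $x$.

If $x$ and $y$ are connected, then $W(x)=W(y)$, and each $x_l$ is connected to $y_l$ in $g[W(x)]$. Conversely, if these conditions hold and $W(x)=[i,j]$, then $w_x^-u_{ij}\overline{w_y^+}$ takes $x$ to $y$ by $(*)$. ◀

### A.2 Cycles

▶ **Lemma 14.** *The connection problem is in polynomial time when the schema is a cycle without symmetric loops.*

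**Proof.** Let the cycle have length $r\ge1$. Unroll it into an infinite path with levels $\mathbb Z$. Unroll $g$ accordingly into $\hat g$, whose level $i$ is a copy of $g_{i\bmod r}$. Fix one lift of $x$. We must decide whether it is connected to some lift of $y$.

*Threads.* Let $C_i^h$ be the set of components of $\hat g[i,i+h]$ that meet both end levels. Each member of $C_i^{h+1}$ contains a member of $C_i^h$ and a member of $C_{i+1}^h$. Hence

$$|C_i^{h+1}|\le\min\bigl(|C_i^h|,\,|C_{i+1}^h|\bigr).$$

The sum of $|C_i^h|$ over one period is at most $rN$ and does not increase with $h$. Fix $h\le rN$ for which the sums for $h$ and $h+1$ agree. Then all three cardinalities above are equal, for every $i$. So containment defines bijections $C_i^h\to C_i^{h+1}\leftarrow C_{i+1}^h$, and thus a bijection $\pi_i\colon C_i^h\to C_{i+1}^h$.

A *thread* is a sequence $(K_i)_{i\in\mathbb Z}$ with $K_{i+1}=\pi_i(K_i)$. There are at most $N$ threads. Shifting by $r$ levels induces a permutation $\Pi$ of them.

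Write $W_i=[i,i+h]$. Grow intervals around $x$ and around a lift of $y$, as in Lemma 13, up to length $h$. If one of them stops earlier, that configuration is confined to a short interval. We then apply Lemma 13 to each lift of the other configuration in this interval.

Otherwise, $x$ spans some $W_i$ and $y$ spans some $W_k$. Each coordinate lies in a member of $C_i^h$ or $C_k^h$, respectively, and so determines a thread.

*Claim.* Such configurations $x$ and $y$ are connected if and only if $x_l$ and $y_l$ determine the same thread for every $l$.

Suppose that the threads agree and, by symmetry, that $i\le k$. By Lemma 12, the walk $v_s=u_{s,s+h+1}\,\bar u_{s+1,s+h+1}$ relates every node of $K_s$ at level $s$ to every node of $K_{s+1}$ at level $s+1$. Therefore $x$ is taken to $y$ by

$$w_x^-\ v_i\cdots v_{k-1}\ u_{k,k+h}\ \overline{w_y^+}.\tag{1}$$

Conversely, take a walk from $x$ to $y$, and extend it inside $W_k$ so that it visits both ends of $W_k$. Follow it with a window that starts as $W_i$ and shifts by one level only when the walk steps out of it. The window ends as $W_k$.

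We show that coordinate $l$ always lies in the member of the thread of $x_l$ for the current window. Steps inside the window preserve this. Suppose that the coordinate leaves $W_s$ upward, from $p\in K_s$ to $q$. Consider a path from $q$ through $p$ and then inside $K_s$ down to level $s$. Stopped at its first visit to level $s+1$, this path lies in $W_{s+1}$.

So the component of $q$ in $\hat g[W_{s+1}]$ belongs to $C_{s+1}^h$. It is connected to $K_s$ in $\hat g[s,s+h+1]$, and hence equals $\pi_s(K_s)$. Downward steps are symmetric. At the end, the coordinate is connected to $y_l$ in $\hat g[W_k]$, which proves the claim.

Shifting $y$ by $t$ periods applies $\Pi^t$ to its threads. Each coordinate thus either excludes all $t$, or prescribes $t$ modulo the length of a cycle of $\Pi$. This system of congruences is solvable in polynomial time, and if it has a solution, it has one with polynomially many bits. As a walk in the cycle, $v_s$ depends only on $s\bmod r$. Repeated squaring therefore compresses (1) to polynomial size. ◀

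### A.3 Folding

Let $d\colon a\to b$ be a dart for which $g_d$ is total. To *fold* $d$, merge the nodes of $g_a$ according to the equivalence relation generated by having a common $d$-neighbor. We say that this fold takes place *at* $a$.

▶ **Lemma 15.** *Folding preserves the answer to the connection problem. A compressed walk for the folded graph can be converted into one for $g$ by adding polynomially many lines. Total relations remain total, and partial functions remain partial functions unless their dart leaves $a$. If $a\ne b$, then $g_{\bar d}$ becomes a partial function.*

**Proof.** Since $g_d$ is total, $g_{d\bar d}$ is reflexive and symmetric. So for $u=(d\bar d)^N$, the relation $g_u$ is exactly the equivalence relation being merged.

Given a walk for the folded graph, attach $u$ to every end of a dart that lies at $a$, and prepend $u$ if the walk starts at $a$. The new walk works in $g$. Since $\bar u=u$, this substitution commutes with reversal and can be applied to the program directly. The other statements are immediate. ◀

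▶ **Lemma 16.** *The connection problem is in polynomial time when the schema is a saturated core.*

**Proof.** While some mandatory dart $d$ has $g_{\bar d}$ not a partial function, fold $d$. Each fold removes a node.

At the end, for every mandatory $d\colon a\to b$, the relation $g_{\bar d}$ is a partial function from $g_b$ onto $g_a$. Thus $|g_a|\le|g_b|$. By saturation, all labels have equally many nodes, so these partial functions are bijections. Every edge has a mandatory dart, so all relations are bijections.

Move $x$ and $y$ to a label $c$ along a spanning tree. The closed walks at $c$ act on $g_c$ as a permutation group, generated by one closed walk for each edge outside the tree. We need an element of this group that maps each $x_l$ to $y_l$.

The stabilizer chain algorithm [10, 19], run with a base that begins with the nodes of $x$, finds such an element or reports that none exists, in polynomial time. It forms new permutations only by multiplication and inversion. Recording these operations gives a compressed walk. ◀

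### A.4 Proof of Theorem 6

If $S$ has a symmetric loop, lift $g$ to $S^\times$ by taking two copies of each node. Then $x$ is connected to $y$ exactly if a fixed lift of $x$ is connected to one of the two lifts of $y$. So assume that $S$ has no symmetric loop.

**Removing leaves.** Let $e$ be a dart of a bridge whose far side is a tree. Call $e$ *live* if $e$ and its far side contain a gate directed away from the tail of $e$. Liveness always refers to the original schema.

As long as the current schema has a leaf $q$ that is entered by a dart $e$ that is not live, do the following.

1. If $\bar e$, or some inward dart beyond $e$ in the original schema, is not functional, then fold $e$. This is allowed: $e$ must be mandatory, since otherwise it would begin a gate.
2. If $x=y$, return the empty walk.
3. If $x$ is at $q$, move it along $\bar e$, and answer "no" if this is impossible. Do the same for $y$.
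4. Delete $q$.

After step 1, the relation $g_{\bar e}$ is a partial function. This follows from Lemma 15 if $e$ was folded. If it was not, then $\bar e$ is functional and no earlier fold took place at $q$. So a configuration at $q$ has at most one neighbor, and every excursion to $q$ returns to where it began. This justifies steps 3 and 4. A walk for the reduced problem is converted back by adding the darts of step 3 and applying Lemma 15.

If $S$ has a cycle, then the failure of (W2) means that exactly the core remains. By the failure of (W3), Lemma 14 or Lemma 16 applies. If $S$ is a tree and a path remains, Lemma 13 applies.

**Three legs.** In the last case, the remaining tree has a label $c$ of degree at least three. A dart that enters one of its leaves is live, while the darts beyond that leaf are not. So this dart begins a gate.

These gates are edge-disjoint and directed away from $c$. In particular, $S$ is not linear. Since (W1) fails, there are exactly three leaves, which we call *tips*, and the tree consists of three *legs* from $c$.

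Consider a leg $d_1\cdots d_r$, and let $d_p$ be its first optional dart. Let $p\le i<r$. Then $\bar d_i$ is functional, and so are all inward darts of the trees removed at the head of $d_i$. Otherwise, a gate beginning with $d_p$ would be edge-disjoint from the three gates above, and (W1) would hold. Thus no fold took place at the head of $d_i$, and $g_{\bar d_i}$ is a partial function.

Now fold the mandatory darts $d_{p-1},\dots,d_1$, in this order, and do the same on the other legs. By Lemma 15, every inward dart that does not leave a tip then carries a partial function.

Call the tree without its tips the *body*. A configuration in the body has at most one inward neighbor. So each connected set of configurations inside the body is a tree, all of whose members are reached from its innermost member, the *root*, by walking straight outward.

If $x$ is in the body, compute its root by walking inward as far as possible. Then $x$ is connected to a configuration at a tip exactly if a straight outward walk takes the root to a tip. This is checked for each tip, one coordinate at a time. If it succeeds, replace $x$ by such a configuration. If it fails, $x$ is connected to $y$ exactly if $y$ is in the body and has the same root. Treat $y$ in the same way.

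We may now assume that $x$ and $y$ are at tips. Take disjoint copies of the three tip-to-tip paths of the schema, and glue them at the tips to form a cycle. Copy $g$ onto this cycle. Every walk in the cycle projects to a walk in the tree.

Conversely, take a shortest path of configurations from $x$ to $y$ in the tree, and cut it at its visits to tips. No piece turns from outward to inward, since it would then repeat a configuration. So each piece goes straight inward and then straight outward. It uses at most two legs, and lifts to one of the three copied paths. The two connection problems are therefore equivalent, and Lemma 14 applies. ◀

### A.5 Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** For a linear schema, removing leaves ends in a path. Fix the order of removal. The walk that the algorithm returns is determined by $S$, $N$, the labels of $x$ and $y$, and the following choices:

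- the lift of $y$, if the double cover is used;
- the leaf, if any, at which step 2 applies;
- the sequences of upward and downward steps in Lemma 13.

For fixed $S$ there are constantly many such choices. Enumerate them for each of the $n-1$ walks in Proposition 2, and list the resulting patterns.

If a dataset is satisfiable, then so is some pointed dataset obtained by selecting one node from each set $A^l_i$. The algorithm returns a listed pattern for this pointed dataset, and that pattern satisfies the original one. The same holds for every subset of the examples. So all three problems are solved by evaluating each listed pattern on each example. ◀

**Proof of Corollary 8.** If all examples are complete, declare every dart mandatory and apply Theorem 6.

Otherwise, let $h$ be the example of maximum degree at most two in Case (1), or the product of the incomplete examples in Case (2). Here degree counts pairs of a dart and a neighbor along it. If the marked nodes of $h$ lie in different components, the dataset is unsatisfiable. So restrict $h$ to their component.

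View $h$ as a schema. Its labels are the nodes of $h$, and it has a dart $(p,d,q)$ for each $(p,q)\in h_d$. Turn every other example $g^l$ into a graph over $h$. At a label $p\in h_a$ put a copy of $g^l_a$, and on $(p,d,q)$ put the relation $g^l_d$. Mark the $i$-th output in the copy that belongs to the $i$-th marked node of $h$.

A satisfying pattern for the new dataset is precisely a pattern for the other examples together with an embedding into $h$ that respects the marks. In Case (1), the schema $h$ has maximum degree at most two. In Case (2), all of its darts can be declared mandatory. In both cases it is tame and has polynomial size, so Theorem 6 applies. ◀

## B Proofs for the Intractable Cases

### B.1 Simulating a Machine

A *machine* consists of a finite set $X$, a permutation $\sigma$ of $X$, a subset $Y\subseteq X$, and an involution $\tau$ of $Y$. These maps act on tuples coordinatewise. A *move* applies $\sigma$ or $\sigma^{-1}$ to a tuple in $X^m$, or applies $\tau$ to a tuple in $Y^m$. A tuple $x$ is *tidy* if $\tau$ changes at most one coordinate of each tuple in $Y^m$ that is reachable from $x$.

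▶ **Lemma 17.** *Fix a schema $S$, and let a machine be given. Assume that either*

- *(a) $S$ is not linear and $Y=\emptyset$; or*
- *(b) $S$ is wild and all cycles of $\sigma$ have the same length.*

*Then one can construct in polynomial time a graph $g$ over $S$ with $O(|X|^2)$ nodes, and with $X\subseteq g_c$ for some label $c$, that has the following property. A tidy $x\in X^m$ is connected to $y\in X^m$ if and only if $y$ is reachable from $x$ by moves.*

**Proof.** A graph over $S^\times$ becomes a graph over $S$ when the second component of each label is forgotten. This preserves all constraints, and it preserves connectedness among configurations that lie at one label of $S^\times$. So assume that $S$ has no symmetric loop.

Let $H$ be a connected subschema with a cycle. The *$\sigma$-graph* over $H$ has a copy of $X$ at each label. One edge on a cycle carries $\sigma$, and all other edges carry the identity. All its relations are bijections, so it obeys every constraint. Every walk acts as a power of $\sigma$, and between any two labels every power occurs. This proves (a) when $S$ has a cycle.

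**Case (W2).** Let $d_1\cdots d_r$ be the gate, and let $c$ be in the core. Start from the $\sigma$-graph over $S$. At the labels beyond $d_1$, replace $X$ by $Y$. At the labels beyond $d_r$, replace it further by the set of orbits of $\tau$. The outward darts carry the natural partial maps.

These maps are onto. Only $d_1$ can fail to be total, and only $d_r$ can fail to be injective. So the constraints hold.

An excursion through $d_1$ must start from a tuple $x\in Y^m$. It can return to exactly those tuples whose coordinates have the same orbits as those of $x$. By tidiness, these are $x$ and $\tau x$.

**Case (W3).** It suffices to construct $g$ over the core. A pendant tree then receives copies of the set at its point of attachment, joined by identities.

Since the core is not saturated, it has an optional dart $d\colon a\to b$ with one of two properties:

- (i) $\bar d$ is optional as well; or
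- (ii) $a\in U$ and $b\notin U$, for a set $U$ of core labels that no mandatory core dart leaves.

Suppose that the edge of $d$ is a bridge. Then both sides contain cycles. Put the $\sigma$-graph on the side of $a$, and the analogous $\tau$-graph, with node set $Y$, on the side of $b$. Let $g_d$ be the identity on $Y$, and let $c=a$. Only $d$ can fail to be total. An excursion through $d$ starts from some $x\in Y^m$ and can return to exactly $x$ and $\tau x$.

Suppose that the edge of $d$ is not a bridge. The core is not a cycle, so it remains connected and still has a cycle when this edge is removed. Put the $\sigma$-graph on this remainder, let $g_d=\{(\tau z,z):z\in Y\}$, and let $c=a$. In case (i), we are done.

In case (ii), we also make $g_{\bar d}$ total. For each $z\in X\setminus Y$, add a private copy of the part of the $\sigma$-graph over $U$. Join the node $z$ at label $a$ of this copy to $z\in g_b$ along $d$. All relations are partial injections, and only darts that leave $U$ can fail to be total. So the constraints hold.

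The only new possibility is to follow $\bar d$ from a tuple $x\notin Y^m$. Some coordinate $z$ then enters its private copy. Until the walk next follows $d$, it must stay in $U$, and it acts on all coordinates as one power $\sigma^t$. To follow $d$, the private coordinate must satisfy $\sigma^tz=z$. All cycles of $\sigma$ have the same length, so $\sigma^t$ is the identity. The walk therefore returns to $x$, and no new connection arises.

**Case (W1).** Name the gates so that $\gamma_0,\gamma_1,\gamma_2$ lie in different branches at $c$, and $\gamma_3$ lies either in a fourth branch or in the branch of $\gamma_0$. We may assume that the first edge of $\gamma_3$ is not on the path from $c$ to the end of $\gamma_0$. Otherwise, exchange these two gates; the assumption then holds because they are edge-disjoint.

Let $Z=X\times\{0,1,2\}$, and identify $z\in X$ with $(z,0)$. Define four families of pairwise disjoint *blocks*:

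$$\begin{aligned}
P_0&=\bigl\{\{(z,0),(z,1)\}:z\in X\bigr\}, &
P_1&=\bigl\{\{(z,1),(z,2)\}:z\in X\bigr\},\\
P_2&=\bigl\{\{(z,2),(\sigma z,0)\}:z\in X\bigr\}, &
P_3&=\bigl\{\{z,\tau z\}\times\{0,1\}:z\in Y\bigr\}.
\end{aligned}$$

Let $Z_i$ be the union of the blocks of $P_i$. Every block of $P_3$ is a union of blocks of $P_0$.

For a label $a$, let $I(a)$ contain the indices $i$ for which the first edge of $\gamma_i$ lies on the path from $c$ to $a$. Define $J(a)\subseteq I(a)$ in the same way, using last edges. The set $I(a)$ is empty, a singleton, or $\{0,3\}$.

To obtain $g_a$, take the elements of $Z$ that lie in $Z_i$ for all $i\in I(a)$, and merge those that share a block of $P_i$ for some $i\in J(a)$. In particular, $g_c=Z$. An outward dart maps a class to the class that contains it, if there is one.

Each class is either contained in a class at the next label or disjoint from all of them, because $Z_3$ is a union of blocks of $P_0$. So outward darts carry partial functions that are onto. Such a function can fail to be total only on the first dart of a gate. It can fail to be injective only on the last dart of a gate. Hence the constraints hold.

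View a configuration as a *box*, namely the subset of $Z^m$ that is the product of its classes. Adjacent configurations have nested boxes, and every point of a box reaches that box by walking straight outward from $c$. Thus two points of $Z^m$ are connected exactly if they are linked by a chain of intersecting boxes.

A box is either a single point or a product of blocks from one family $P_i$. Every such product occurs at the end of $\gamma_i$.

For $x\in X^m$ and $i\le2$, let $B(x,i)$ be the product of the blocks of $P_i$ that contain the elements $(x_l,i)$. Two distinct boxes of this form can meet only in a point whose coordinates all have the same second component. So their only intersections are between consecutive members of the chains

$$\dots,\ B(x,0),\ B(x,1),\ B(x,2),\ B(\sigma x,0),\ \dots$$

A product of blocks of $P_3$ arises from some $x\in Y^m$. It is the union of the boxes $B(x',0)$ with $x'_l\in\{x_l,\tau x_l\}$ for all $l$. For tidy $x$, this union is $B(x,0)\cup B(\tau x,0)$. Connections therefore correspond exactly to sequences of moves.

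Finally, a tree that is not linear has gates $\gamma_0,\gamma_1,\gamma_2$ as above. Omitting $\gamma_3$ and $P_3$ from the construction proves (a) for trees. ◀

### B.2 Proofs of Theorems 9, 10 and 11

The lower bounds below have arity two. For a larger arity, repeat the second output.

**Proof of Theorem 9.** For membership in PSPACE, guess the examples to be satisfied and the configurations of Proposition 2. Then guess the walks between them, one configuration at a time, and apply Savitch's theorem.

A *flip system* has Boolean variables and rules numbered $0,\dots,R-1$. Rule $t$ may flip a variable $v_t$ whenever its *guard* holds. The guard is a conjunction of literals over the other variables.

Reachability between two assignments of a flip system is PSPACE-hard, by the following result of Hearn and Demaine [14]. Take a cubic graph with edge weights 1 and 2, and call an orientation legal if every vertex has incoming weight at least 2. It is PSPACE-complete to decide whether one legal orientation can be turned into another by reversing one edge at a time, keeping the orientation legal.

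To express this as a flip system, use one variable per edge. Give the edge one rule for each orientation of its at most four adjacent edges under which both of its directions satisfy both of its endpoints.

Given a flip system, partition its variables into $m$ groups, and define a machine as follows.

- $X$ consists of the triples $(l,\alpha,t)$, where $\alpha$ assigns values to group $l$ and $t\in\mathbb Z_R$.
- $\sigma$ increments $t$.
- $Y$ consists of the triples in which $\alpha$ is consistent with the guard of rule $t$.
- $\tau$ flips $v_t$ if it belongs to group $l$, and otherwise changes nothing.

An assignment and a time $t$ define a tuple in $X^m$, with one coordinate per group. This tuple is in $Y^m$ exactly if rule $t$ is applicable, and $\tau$ then applies the rule. So these tuples are tidy, and moves simulate the flip system. All cycles of $\sigma$ have length $R$.

Let $x$ and $y$ encode the initial and final assignments at time 0, and let $g$ be given by Lemma 17(b). The examples $(g,\{x_l\},\{y_l\})$ are satisfiable exactly if the final assignment is reachable. With singleton groups, this is a polynomial reduction. Hardness of maximum satisfiability follows by asking for all $m$ examples.

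For the last statement, take a 3-CNF formula. Use its variables, one new variable for each clause, and a final variable, for a total of $s$. The rules are as follows.

- An original variable may flip if all clause variables are 0.
- A clause variable may flip if a literal of its clause is true.
- The final variable may flip if all clause variables are 1.

Start from the all-zero assignment. Whenever a clause variable is 1, its clause is true. So the assignment in which only the final variable is 1 is reachable exactly if the formula is satisfiable.

With $m$ groups of nearly equal size, the examples have $k\le s^{O(1)}2^{2s/m}$ nodes. By choosing $m$ to be a large constant, an $f(m)\,k^{o(m)}$ algorithm would decide satisfiability of the formula in time $O(2^{\varepsilon s})$, for any given $\varepsilon>0$. By the sparsification lemma [15], this contradicts ETH. ◀

**Proof of Theorem 10.** For membership in NP, guess the examples to be satisfied and one node from each set $A^l_i$, and apply Theorem 6.

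For hardness, let $X$ be a disjoint union of cycles $\mathbb Z_{M_l}$, one for each example, and let $\sigma$ add 1. Let example $l$ have $A^l_1=\{0\}$ and $A^l_2\subseteq\mathbb Z_{M_l}$, in the graph of Lemma 17(a). A set of examples is then satisfiable exactly if some integer $t$ has $t\bmod M_l\in A^l_2$ for each of them.

For satisfiability, we use the encoding of 3-SAT from [21]. Associate the $i$-th prime with variable $i$, and read the variable as true if this prime divides $t$. For clause $l$, let $M_l$ be the product of the primes of its variables. Let $A^l_2$ consist of the residues that satisfy the clause. By the Chinese Remainder Theorem, every truth assignment arises from some $t$.

For maximum satisfiability, reduce from independent set in graphs of maximum degree three [11]. Give each edge its own prime, using the smallest primes, and order its two endpoints. For vertex $l$, let $M_l$ be the product of the primes of its edges. Let $A^l_2$ contain the single residue that is 0 modulo the primes of the edges where $l$ comes first, and 1 modulo the others. A set of examples is satisfiable exactly if its vertices are independent. ◀

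**Proof of Theorem 11.** Patterns of arity two are walks.

Suppose that distinct darts $d$ and $e$ leave a label $c$. We use *main* nodes with label $c$, and *auxiliary* nodes of two kinds. An auxiliary node of kind $A$ is joined only to main nodes, each of which reaches it along $d$. Kind $B$ is defined in the same way using $e$. The walks that relate two main nodes are then words over $A=d\bar d$ and $B=e\bar e$.

For a word $u_1\cdots u_r$ over $\{A,B\}$, take main nodes $0,\dots,r$, each with a private auxiliary neighbor of each kind. Let nodes $i-1$ and $i$ also share a neighbor of kind $u_i$. A word relates $0$ to $r$ exactly if it has $u_1\cdots u_r$ as a subsequence.

Deciding whether given binary words have a common supersequence of length at most $\ell$ is NP-complete [18]. Hence minimal learning is NP-hard.

For satisfiability, we may assume that $\ell$ is at most the total length of the words. Add a negative example with main nodes $0,\dots,\ell+1$, in which consecutive nodes share neighbors of both kinds. A word relates its two ends exactly if it has length greater than $\ell$. So the dataset is satisfiable exactly if a common supersequence of length at most $\ell$ exists.

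Now suppose that every label has degree at most one. A walk is then determined by its initial label and its length. Let $N$ bound the number of nodes in each example. If two nodes are related by a walk of positive length, they are related by one of positive length at most $2N$ with the same parity. They are also related by all longer walks of that parity. So a walk of length greater than $2N$ satisfies the same examples as the walk that is two steps shorter. It suffices to try all lengths up to $2N$. ◀
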